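# Glycemic Safety from Two Corner Points: A Short Proof of the Safety Tube Theorem for the Bergman Model

Claude

*Autonomous unpublished manuscript*

## Abstract

An artificial pancreas must keep blood glucose in a safe range without knowing the patient's parameters or meals. Singh, Das, Basu and Jagtap showed that their Glycemic Safety Tube Control (GSTC) does so for the three-state Bergman model. Their theorem assumes bounded parameters, meals and estimation errors, admissible initial errors, and six feasibility conditions, which include rate bounds on the controller's internal references. Its proof treats six boundaries by contradiction, four of which move with time. This paper proves the theorem with one induction step, shared by all three layers of the model. We follow the true tracking errors in bands of constant width, and monotonicity reduces the calculation to evaluating the model at two points. The argument differentiates neither the funnels nor the estimation errors, and it uses only elementary calculus.

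**Keywords:** Artificial Pancreas Systems; Bergman Minimal Model; Funnel Control; Input Constraints; Monotone Systems; Formal Guarantees

## 1 Introduction

People with type 1 diabetes depend on external insulin, and errors of dosage in either direction are dangerous. Automating the dose is difficult because meals are unannounced, physiology varies, and a pump cannot remove insulin once it is delivered. A safety guarantee for such a controller should therefore be easy to audit.

Funnel control [1] and prescribed performance control [2] confine tracking errors without identifying the plant. When the input is limited, the guarantee requires feasibility inequalities, under which the saturated input overcomes the drift and the motion of the reference. This principle appears in the work of Hopfe, Ilchmann and Ryan [3] and of Liberzon and Trenn [4]. Mishra and Jagtap [5] and Das and Jagtap [6] developed it for cascades with bounded virtual inputs.

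The closest work is that of Singh, Das, Basu and Jagtap [7], who introduced GSTC and proved its safety for the Bergman model [8]. They first confine two estimated tracking errors to shrinking funnels and then confine glucose. Each of the six boundaries receives its own first-contact argument, and four of these involve the derivatives of a funnel and of an estimation error. We know of no other proof of their theorem.

Our starting point is that each stage of that proof passes only a constant bound on a true tracking error to the next. These constant bounds can be proved directly, so funnel invariance is unnecessary. We combine this observation with a known idea from monotone systems [9]: invariance of a box can be tested at its extreme corners (see [10, 11]). Monotonicity of the Bergman model has also been used before, for example in [12]. We borrow these ideas, but no result from the cited papers is needed in the proof.

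The contributions are as follows.

- We prove Theorem 3.1 of [7], under its own hypotheses, by one argument common to glucose, remote insulin and plasma insulin.
- We show that the feasibility conditions are needed only to bound the vector field at two fixed points.
- For Lipschitz references, we obtain safety without rate bounds on the estimation errors, and without the funnel-rate and estimator-rate terms in the feasibility conditions.

## 2 System Description and Problem Formulation

This section recalls the setting of [7].

### 2.1 System Model

Let $G$ and $I$ be the deviations of glucose and plasma insulin from their basal values $G_b>0$ and $I_b\ge0$, and let $X$ be the remote insulin action. With infusion rate $u$, meal input $D$ and distribution volume $V>0$, the model is

$$
\dot G=-S_GG-X(G+G_b)+D,\qquad \dot X=-P_2X+P_3I,\qquad \dot I=-n(I+I_b)+u/V. \tag{1}
$$

**Assumption 1.** Each parameter $\theta\in\{S_G,P_2,P_3,n\}$ lies in a known interval $[\underline\theta,\overline\theta]\subset(0,\infty)$.

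**Assumption 2.** The meal input satisfies $0\le D(t)\le\overline D$.

The parameters and the meal input may be any measurable functions of time within these bounds. Solutions are locally absolutely continuous, and relations involving derivatives are understood almost everywhere. This includes classical solutions.

### 2.2 Control Objective

The safe range $[\underline G,\overline G]$ surrounds the basal level and corresponds to nonnegative concentrations:

$$
-G_b\le\underline G<0<\overline G .
$$

The proof in [7] relies on the same signs.

**Problem 2.1.** Show that GSTC keeps $G(t)\in[\underline G,\overline G]$ and $u(t)\in[0,\overline u]$ at all times, where $\overline u>0$ is the pump limit.

### 2.3 State Estimation and Uncertainty

The controller has access to $X$ and $I$ through estimates $\hat X$ and $\hat I$.

**Assumption 3.** For all $t\ge0$, we have $|X-\hat X|\le\Delta_X$ and $|I-\hat I|\le\Delta_I$.

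In [7], the rates of these two errors are also taken to be bounded, by the nonnegative constants $\dot\Delta_X=\overline P_3\Delta_I+\overline P_2\Delta_X$ and $\dot\Delta_I=\overline n\Delta_I$. We keep the constants so as to state the original feasibility conditions. The proof of Theorem 3.1 does not use the rate bounds.

## 3 Control Design and Safety Analysis

The controller and the feasibility conditions below are those of [7].

### 3.1 Bounded Transformation and Control Stages

Fix a nondecreasing $C^1$ function $\Psi:\mathbb R\to[0,1]$ with $\Psi=0$ on $(-\infty,0]$ and $\Psi=1$ on $[1,\infty)$. For $j\in\{X,I\}$, define the funnel

$$
\rho_j(t)=(p_j-q_j)e^{-\mu_jt}+q_j,\qquad 0<q_j<p_j,\quad \mu_j>0,
$$

so that $0<\rho_j\le p_j$. Put $m=(\overline G+\underline G)/2$ and $h=(\overline G-\underline G)/2$. With gains $\kappa_1,\kappa_2>0$, the three stages are

$$
\begin{aligned}
e_G&=(G-m)/h, & X_{ref}&=\kappa_1\Psi(e_G),\\
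e_X&=(X_{ref}-\hat X)/\rho_X, & I_{ref}&=\kappa_2\Psi(e_X),\\
e_I&=(I_{ref}-\hat I)/\rho_I, & u&=\overline u\,\Psi(e_I).
\end{aligned}\tag{2}
$$

### 3.2 Feasibility Conditions

Write $a=p_X+\Delta_X$ and $b=p_I+\Delta_I$, and set

$$
M_X=\sup_t|\dot X_{ref}|+\mu_X(p_X-q_X)+\dot\Delta_X,\qquad
M_I=\sup_t|\dot I_{ref}|+\mu_I(p_I-q_I)+\dot\Delta_I .
$$

The six conditions are

$$
\begin{aligned}
(\kappa_1-a)(\overline G+G_b)&>\overline D, &&\text{(FC1a)}\\
-\underline S_G\,\underline G&>a(\underline G+G_b), &&\text{(FC1b)}\\
\underline P_3(\kappa_2-b)-\overline P_2(\kappa_1-q_X+\Delta_X)&>M_X, &&\text{(FC2a)}\\
\underline P_2(q_X-\Delta_X)-\overline P_3\,b&>M_X, &&\text{(FC2b)}\\
\overline u/V-\overline n(\kappa_2-q_I+\Delta_I+I_b)&>M_I, &&\text{(FC3a)}\\
\underline n(q_I-\Delta_I+I_b)&>M_I. &&\text{(FC3b)}
\end{aligned}
$$

*Interpretation:* Finiteness of the suprema is taken to mean that $X_{ref}$ and $I_{ref}$ are Lipschitz along the solution, with the suprema as Lipschitz constants. This covers the differentiable signals used in the proof in [7]. Remark 3.3 treats sampled estimates, for which $I_{ref}$ may jump.

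### 3.3 Main Result

**Theorem 3.1** ([7, Theorem 3.1]). *In the setting of Section 2, with Assumptions 1–3, take any solution of the closed loop (1)–(2) such that*

$$
|e_G(0)|<1,\qquad |e_X(0)|<1,\qquad |e_I(0)|<1,
$$

*and (FC1a)–(FC3b) hold as interpreted above. Then, at every $t\ge0$,*

*(i) $G(t)\in[\underline G,\overline G]$;*

*(ii) $u(t)\in[0,\overline u]$.*

**Proof.** Part (ii) holds because $0\le\Psi\le1$. For part (i), give each layer a state, a reference and a constant width:

| $i$ | state $x_i$ | reference $r_i$ | range of $r_i$ | width $w_i$ | $x_i^+$ | $x_i^-$ |
|---|---|---|---|---|---|---|
| 1 | $-G$ | $-m$ | $\{-m\}$ | $h$ | $-\overline G$ | $-\underline G$ |
| 2 | $X$ | $X_{ref}$ | $[0,\kappa_1]$ | $a$ | $\kappa_1-a$ | $a$ |
| 3 | $I$ | $I_{ref}$ | $[0,\kappa_2]$ | $b$ | $\kappa_2-b$ | $b$ |
| 4 | $u$ | $u$ | $[0,\overline u]$ | $0$ | $\overline u$ | $0$ |

Here $x_i^+$ is the top of the range minus $w_i$, and $x_i^-$ is the bottom of the range plus $w_i$. We prove that

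$$
|x_i-r_i|\le w_i\quad\text{for all }t\ge0. \tag{3}
$$

The case $i=1$ is part (i).

For $i\le3$, the model reads $\dot x_i=f_i(x_i,x_{i+1})$, where, with time dependence suppressed,

$$
f_1=S_GG+X(G+G_b)-D,\qquad f_2=P_3I-P_2X,\qquad f_3=u/V-n(I+I_b).
$$

The concentration $g=G+G_b$ stays positive, since $g(0)>0$ and $\dot g\ge-(S_G+X)g$. Hence each $f_i$ increases with $x_{i+1}$. It also decreases with $x_i$ whenever $x_{i+1}\ge0$.

**Stage I: The two corners.** The feasibility conditions remain true when $q_X-\Delta_X$ and $q_I-\Delta_I$ are replaced by the larger numbers $a$ and $b$. Condition (FC1a) gives $\kappa_1>a$, and (FC2a) then gives $\kappa_2>b$. Thus $x_i^\pm\ge0$ for $i\ge2$, and Assumptions 1 and 2 yield

$$
\begin{aligned}
f_1(x^+)&\ge(\kappa_1-a)(\overline G+G_b)-\overline D>0, &
-f_1(x^-)&\ge-\underline S_G\underline G-a(\underline G+G_b)>0,\\
f_2(x^+)&\ge\underline P_3(\kappa_2-b)-\overline P_2(\kappa_1-a)>M_X, &
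-f_2(x^-)&\ge\underline P_2a-\overline P_3b>M_X,\\
f_3(x^+)&\ge\overline u/V-\overline n(\kappa_2-b+I_b)>M_I, &
-f_3(x^-)&\ge\underline n(b+I_b)>M_I.
\end{aligned}\tag{4}
$$

In particular, $f_i(x^-)\le\dot r_i\le f_i(x^+)$ for $i\le3$.

**Stage II: Induction from the pump to glucose.** Write $(e_1,e_2,e_3)=(e_G,e_X,e_I)$. By (2), Assumption 3 and $\rho_j\le p_j$,

$$
x_i<r_i-w_i\ \Longrightarrow\ e_i>1,\qquad\quad x_i>r_i+w_i\ \Longrightarrow\ e_i<-1. \tag{5}
$$

The initial conditions therefore give $|x_i-r_i|\le w_i$ at $t=0$.

Claim (3) is trivial for $i=4$. Suppose that it holds for $i+1$.

- Where $x_i<r_i-w_i$, we have $x_i<x_i^+$. By (5), $r_{i+1}$ is at the top of its range, so $x_{i+1}\ge x_{i+1}^+$. Hence
$$
\dot x_i\ge f_i(x_i,x_{i+1}^+)\ge f_i(x^+)\ge\dot r_i .
$$
- Where $x_i>r_i+w_i$, we have $x_i>x_i^-$. By (5), $r_{i+1}$ is at the bottom of its range, so $x_{i+1}\le x_{i+1}^-$. Hence
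$$
\dot x_i\le f_i(x_i,x_{i+1}^-)\le f_i(x^-)\le\dot r_i .
$$

Thus $|x_i-r_i|$ is nonincreasing on every interval on which it exceeds $w_i$. It is continuous and starts at or below $w_i$, so it never exceeds $w_i$. This proves (3) for $i=3,2,1$ in turn. $\blacksquare$

The next two remarks concern other readings of [7] and are not needed for the proof above.

**Remark 3.2 (Strict containment).** Glucose never touches the ends of the safe range. Suppose $G(\tau)=\overline G$. Then $\tau>0$, and $X(\tau)\ge\kappa_1-a$ by (3). By (FC1a) and continuity, $\dot G\le\overline D-X(G+G_b)<0$ near $\tau$. This forces $G>\overline G$ just before $\tau$, contrary to (i). Similarly, $G(\tau)=\underline G$ gives $X(\tau)\le a$. Then (FC1b) gives $\dot G\ge-\underline S_GG-X(G+G_b)>0$ near $\tau$, again contrary to (i).

**Remark 3.3 (Sampled estimates).** The implementation in [7] holds the estimates constant between samples, although the proof there differentiates them. Conclusions (i) and (ii) also hold for such estimates if all the rate bounds of [7], including $|\tfrac{d}{dt}(I-\hat I)|\le\dot\Delta_I$, are imposed between samples. In that case $|\dot I|\le\dot\Delta_I\le M_I$ almost everywhere. For $i=3$, either case of Stage II gives $|\dot I|>M_I$ by (4), so $|I-I_{ref}|\le b$ almost everywhere. This suffices for the step $i=2$, since $X_{ref}$ has no jumps, and the rest of the proof is unchanged.

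## 4 Discussion and Future Work

Both proofs substitute worst-case values into the model once for each feasibility condition. The saving lies in the dynamical argument around those substitutions.

| | Proof in [7] | Present proof |
|---|---|---|
| Intermediate claim | Estimated errors stay in shrinking funnels | True errors stay in constant bands |
| Argument | Six first-contact contradictions | One induction step with two mirrored cases |
| Funnel derivatives | Used in four cases | Not used |
| Rates of estimation errors | Used in four cases | Not used |

The funnel bounds $|e_X(t)|<1$ and $|e_I(t)|<1$ are intermediate steps in [7] and are not part of its theorem. Our proof bypasses them.

The proof also needs less than the theorem assumes. It uses feasibility only through the six strict inequalities in (4). It remains valid if $M_X$ and $M_I$ in those inequalities are replaced by the Lipschitz constants of $X_{ref}$ and $I_{ref}$. The resulting sufficient conditions do not explicitly involve $q_X$, $q_I$, $\mu_X$, $\mu_I$, $\dot\Delta_X$ or $\dot\Delta_I$.

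Two limitations of the original theorem remain. The reference rates are measured along the closed-loop solution, so they must be bounded separately before the theorem can certify a design. The estimation bounds must also hold at all times, which the $3\sigma$ bounds of a Kalman filter do not by themselves ensure. Deriving both kinds of bound from design data is a natural next step.

## 5 Conclusion

We have given a short, self-contained proof of the GSTC safety theorem for the Bergman model, under its original boundedness, initialization and feasibility hypotheses. Outside a constant band around its reference, a state receives a saturated command. Monotonicity and the two corner inequalities then show that it moves toward the reference at least as fast as the reference can move away. Applying this fact from the pump to glucose gives the guarantee.
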